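\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\WW}{\mathbb W}
\newcommand{\HH}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\slep}{\mathcal S}
\newcommand{\euler}{X^{\mathrm{EM}}}
\newcommand{\score}{\widehat{\mathfrak s}}

\title{The innovations problem for independent signals and pathwise convergence of the denoising diffusion probabilistic model}
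\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y$ be the sum of a Wiener process and an arbitrary independent continuous process. We prove that if the law of $Y$ is absolutely continuous with respect to the Wiener measure, then $Y$ generates the same filtration as its innovation process. This answers the innovations problem for independent signals with no moment, energy or smoothness condition on the signal, in finite or infinite dimension. Absolute continuity cannot be omitted. In particular, the stochastic differential equation of the F\"ollmer process has a pathwise unique strong solution for every target distribution on $\R^d$. These results follow from a stability estimate: when $Y$ and any other process of diffusion type are driven by the same noise, their distance is bounded in probability by a constant times the total variation distance between their laws. Path-space error bounds for the denoising diffusion probabilistic model thereby become bounds for individual samples.
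\end{abstract}

\section{Introduction}

Fix a probability distribution $\mu$ on $\R^d$. The \emph{F\"ollmer process} associated with $\mu$ is $X_t=t\xi+\beta_t$, $t\in[0,1]$, where $\xi\sim\mu$ and $\beta$ is an independent standard Brownian bridge. Write $p_t$ for the density of $X_t$. Extending work of F\"ollmer \cite{Fo86}, Koike \cite[Theorem 2.1]{Ko26a} proved that for every $\mu$ the process $X$ is a weak solution of the stochastic differential equation (SDE)
\begin{equation}\label{eq:follmer}
dX_t=v(t,X_t)\,dt+dW_t,\quad X_0=0,\qquad v(t,x):=\frac xt+\nabla\log p_t(x).
\end{equation}
He also identified the Euler--Maruyama scheme for \eqref{eq:follmer} with the sampler of the \emph{denoising diffusion probabilistic model} (DDPM) of \cite{HJA20}.

A sampler is a function of its random seed, but a weak solution need not be a function of $W$. This leaves two questions. Is $X$ determined by $W$? If so, does the sampler approximate $X$ path by path, and not only in law? The first question is also that of the existence of the Brownian transport map \cite{MS24}, and of strong solvability for Eldan's stochastic localization \cite{El13}. The second is raised by the observation that separately trained diffusion models produce nearly the same output from the same noise \cite{KGSM24,Zh24}; see also \cite{SPC26}.

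The first question is an instance of the \emph{innovations problem} of nonlinear filtering, which goes back to Frost \cite{Fr68} and Kailath. One observes $Y_t=\int_0^th_s\,ds+B_t$, where $h$ is a signal and $B$ is a Wiener process. The innovation process $W$ is the martingale part of $Y$ in its own filtration, and the problem asks whether $W$ generates that filtration. Tsirelson \cite{Ts75} showed that the answer can be negative when $h$ depends on $B$.

For signals independent of $B$, Clark \cite{Cl69} gave a positive answer when $h$ is bounded, and Allinger and Mitter \cite{AM81} did so when $\E\int|h_s|^2ds<\infty$. For \eqref{eq:follmer}, the latter condition corresponds to a finite second moment of $\mu$. Bene\v s \cite{Be76} stated the result under the weaker condition $\int|h_s|^2ds<\infty$ a.s., but \cite{AM81} reports that his proof appears to be incorrect, and we know of no later proof. The Gaussian case is covered by Hitsuda's representation \cite{Hi68}, and certain diffusion signals correlated with the noise are treated in \cite{Kr79,HL08}. \"Ust\"unel \cite{Us09,Us14} characterized the innovations property through an entropy identity and a variational problem, and \"Ust\"unel and Zakai \cite{UZ07} gave sufficient conditions involving the Malliavin derivative of the drift.

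We show in Theorem \ref{thm:innov} that for independent signals it is enough that the law of $Y$ be absolutely continuous with respect to the Wiener measure. This contains the statement of Bene\v s, and it also allows signals of infinite energy. Theorem \ref{thm:follmer} deduces that \eqref{eq:follmer} has a pathwise unique strong solution for every $\mu$. Both results come from the quantitative Theorem \ref{thm:main}, which answers the second question as well.

The proof uses no regularity of the drift. Suppose that two solutions with the same noise have just separated by a Cameron--Martin distance $r$. Their log-likelihoods then differ by a martingale whose fluctuations are of order $r$, plus smaller terms. On the other hand, independence of signal and noise makes the log-likelihood a convex function of the path. Its increment is therefore at most $r$ times the increment obtained by magnifying the separation to unit length. The magnified path is again a Wiener process with an adapted drift, so by Girsanov's theorem its log-likelihood barely moves in a short time. Thus the martingale stays below a small multiple of $r$, which is unlikely. Hence the distance cannot be multiplied by a large factor in a short time, whatever its current size, and counting scales finishes the argument.

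Section \ref{sec:strong} states the stability theorem and derives its consequences for filtering and for the F\"ollmer process. Section \ref{sec:ddpm} treats the DDPM sampler. The longer proofs are collected in the appendix.

\paragraph{Notation}
Let $T>0$ and $d\in\mathbb N\cup\{\infty\}$. We write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $\gamma_d$ for the standard Gaussian measure. Let $\WW$ be the product of $d$ copies of $\{w\in C[0,T]:w_0=0\}$, with canonical process $w$, canonical filtration $(\mathcal B_t)$ and Wiener measure $P^W$. For an absolutely continuous $u\in\WW$ put $\|u\|_t^2=\int_0^t|\dot u_s|^2ds$ and $\|u\|=\|u\|_T$. The Cameron--Martin space is $\HH=\{u:\|u\|<\infty\}$. Note that $\sup_t|u_t|\le\sqrt T\|u\|$. The filtration generated by a process $Y$ and the null sets is $\mathbf F^Y$. We write $\tv(P,Q)=\sup_A|P(A)-Q(A)|$, and $H(\cdot\mid\cdot)$ and $I(\cdot\mid\cdot)$ for relative entropy and relative Fisher information. The law of $X_t/\sqrt t$ is $\slep_t\mu$. Finally, $\omega_\theta(f)=\sup_{|t-s|\le\theta}|f_t-f_s|$.

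\section{Strong solvability and the innovations problem}\label{sec:strong}

We first recall a standard consequence of the martingale representation theorem and Girsanov's theorem; see \cite{Fo86} or \cite[Chapter 7]{LS01}. The proof is the same for countably many coordinates. Let $Q\ll P^W$ be a probability measure and let $L^Q_t$ be its density on $\mathcal B_t$. We choose $L^Q$ to be $(\mathcal B_t)$-progressively measurable and $P^W$-a.s.\ continuous. There is a progressively measurable functional $b^Q$, unique $dt\otimes Q$-a.e., such that $\int_0^T|b^Q_t|^2dt<\infty$ $Q$-a.s.\ and $w-\int_0^\cdot b^Q_s\,ds$ is a $(\mathcal B_t)$-Wiener process under $Q$. This is the \emph{innovation process}. Moreover,
\begin{equation}\label{eq:loglik}
\log L^Q_t=\int_0^tb^Q_s\cdot dw_s-\frac12\int_0^t|b^Q_s|^2ds\qquad Q\text{-a.s.}
\end{equation}

\begin{definition}[Realization]
Let $W$ be an $(\mathcal F_t)$-Wiener process on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$. A \emph{realization of $Q$ driven by $W$} is an adapted process $Y$ with law $Q$ such that
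\begin{equation}\label{eq:sde}
Y_t=\int_0^tb^Q_s(Y)\,ds+W_t,\qquad 0\le t\le T.
\end{equation}
\end{definition}

We consider probability measures $P$ on $\WW$ that satisfy one of the following conditions. The first is the one needed for independent signals.

\begin{enumerate}[label={\normalfont[A\arabic*]}]
\item\label{a:convex} $P\ll P^W$, and there is a constant $K\ge0$ with the following property. For all $0=s_0<\dots<s_n\le T$ and all finite $k\le d$, the vector
\[
\left(\frac{w^j_{s_i}-w^j_{s_{i-1}}}{\sqrt{s_i-s_{i-1}}}\right)_{1\le i\le n,\ 1\le j\le k}
\]
has under $P$ a positive density $f$ with respect to $\gamma_{nk}$ such that $\log f+K|\cdot|^2/2$ is convex.
\item\label{a:fisher} $P$ is equivalent to $P^W$ and has finite relative Fisher information, that is, $(L^P_T)^{1/2}$ belongs to the Malliavin--Sobolev space $\mathbb D^{1,2}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
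Assume \ref{a:convex} or \ref{a:fisher}. For every $\eta\in(0,1)$ there is a constant $C$, depending only on $P$ and $\eta$, with the following property. Let $Q\ll P^W$ be any probability measure, and let $Y$ and $Y'$ be realizations of $P$ and $Q$ driven by the same Wiener process on the same filtered space. Then
\[
\PP\big(1\wedge\|Y'-Y\|>C\tv(P,Q)\big)\le\eta .
\]
\end{theorem}

\begin{proof}
See Appendices \ref{app:prelim}--\ref{app:main}.
\end{proof}

No regularity is required of $Q$. The linear dependence on $\tv(P,Q)$ is optimal, as one sees by taking $P=P^W$ and letting $Q$ be a small deterministic shift of it.

\begin{corollary}\label{cor:strong}
Assume \ref{a:convex} or \ref{a:fisher}. Then \eqref{eq:sde} with $Q=P$ has a strong solution, which is pathwise unique among solutions with $\int_0^T|b^P_t(Y)|^2dt<\infty$ a.s. Every realization of $P$ satisfies $\mathbf F^Y=\mathbf F^W$.
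\end{corollary}

\begin{proof}
Let $Y$ be such a solution and $Q$ its law. Then $Q\ll P^W$ by Lemma \ref{lem:girsanov}, and $b^Q=b^P$ by uniqueness of the drift. Since $P$ is equivalent to $P^W$ (Lemma \ref{lem:convex}), \eqref{eq:loglik} gives $L^Q_T=L^P_T$ $Q$-a.s. Hence $Q\le P$, so $Q=P$ and $Y$ is a realization of $P$. Theorem \ref{thm:main} with $Q=P$ and $\eta\downarrow0$ gives pathwise uniqueness. The canonical process under $P$ is a weak solution. The Yamada--Watanabe theorem (\cite[Theorem IX.1.7]{RY99}, or \cite{Ku07} for general Polish path spaces) now yields strong existence and shows that $Y$ is $\mathbf F^W$-adapted. The reverse inclusion is clear from \eqref{eq:sde}.
\end{proof}

To verify \ref{a:convex} we use a familiar property of Gaussian mixtures. Let $p$ be the Lebesgue density of $U+Z$, where $Z\sim N(0,\Sigma)$ is independent of an arbitrary random vector $U$. Then $\log p(x)+x\cdot\Sigma^{-1}x/2$ is a finite logarithmic Laplace transform, hence convex. Consequently,
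\begin{equation}\label{eq:mixture}
\text{if }\Sigma\succeq cI\text{ with }0<c\le1,\text{ then the convexity in \ref{a:convex} holds with }K=c^{-1}-1.
\end{equation}

\begin{theorem}[Innovations problem for independent signals]\label{thm:innov}
Let $d\in\mathbb N\cup\{\infty\}$, let $B$ be a Wiener process, and let $\zeta$ be any $\WW$-valued random element independent of $B$. Suppose that the law of $Y=\zeta+B$ is absolutely continuous with respect to $P^W$. Then the innovation process $W$ of $Y$ satisfies $\mathbf F^W=\mathbf F^Y$. This holds in particular when $\zeta=\int_0^\cdot h_s\,ds$ with $\int_0^T|h_s|^2ds<\infty$ a.s.
\end{theorem}

\begin{proof}
By \eqref{eq:mixture} with $\Sigma=I$, the law of $Y$ satisfies \ref{a:convex} with $K=0$, so Corollary \ref{cor:strong} applies. If $\zeta\in\HH$ a.s., absolute continuity follows from the Cameron--Martin theorem after conditioning on $\zeta$.
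\end{proof}

\begin{rmk}[Neither hypothesis can be omitted]
In Tsirelson's example the drift is bounded, so absolute continuity does not suffice without independence. Conversely, let $\xi$ be a random sign independent of $B$ and take $h_t=\xi/\sqrt t$, which lies in $L^p[0,T]$ for every $p<2$. The law of large numbers for the normalized increments of $Y$ over $[2^{-n-1},2^{-n}]$ recovers $\xi$ from any initial segment of $Y$. Hence $W=B$, and $\xi$ is not a function of $W$.
\end{rmk}

\begin{rmk}[Comparison to Allinger and Mitter \cite{AM81}]
Their proof also passes through pathwise uniqueness and the Yamada--Watanabe theorem. It obtains uniqueness from a Gronwall argument based on posterior second moments of $h$. Theorem \ref{thm:innov} asks only that the \emph{filtered} drift have finite energy a.s., and the signal need not have a derivative at all. For example, let $\zeta=AB^{\mathsf H}$, where $B^{\mathsf H}$ is a fractional Brownian motion of index $\mathsf H\in(3/4,1)$ and $A$ is any independent real random variable. Conditioning on $A$ and applying Cheridito's theorem \cite{Ch01} gives absolute continuity.
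\end{rmk}

Condition \ref{a:fisher} covers some signals that do depend on the noise.

\begin{example}[Correlated noise]
Consider the finite-dimensional model
\[
dU=a\,dt+c\,dB+c'\,dB',\qquad dY=h\,dt+dB,
\]
where $B,B'$ are independent Wiener processes, $U_0$ is deterministic, and $a,c,c',h$ are bounded Lipschitz functions of $(U,Y)$. By Girsanov's theorem the law of $Y$ has density $\E[\Lambda\mid w]$. Here $\Lambda=\exp(\int_0^Th\cdot dw-\frac12\int_0^T|h|^2dt)$ and $dU=(a-ch)\,dt+c\,dw+c'\,dB'$, with $w$ a Wiener process independent of $B'$. By \cite[Theorem 2.2.1]{Nu06} and the chain rule, $\Lambda\in\mathbb D^{1,p}$ and $\Lambda^{-1}\in L^p$ for all finite $p$. Both properties pass to the conditional expectation, so \ref{a:fisher} holds. Thus $\mathbf F^Y=\mathbf F^W$, with no ellipticity assumption; compare \cite{Kr79,HL08}.
\end{example}

We now return to the F\"ollmer process.

\begin{theorem}\label{thm:follmer}
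\begin{enumerate}[label={\normalfont(\roman*)}]
\item Let $d<\infty$ and let $\mu$ be any probability distribution on $\R^d$. Then \eqref{eq:follmer} has a strong solution on $[0,1]$. It is pathwise unique among all continuous adapted processes that start at $0$ and satisfy the equation on compact subintervals of $(0,1)$. This solution is a F\"ollmer process associated with $\mu$, and $\mathbf F^X=\mathbf F^W$.
\item Let $d=\infty$ and $\mu\ll\gamma_\infty$. Then the F\"ollmer process associated with $\mu$ generates the same filtration as its innovation process.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:follmer}.
\end{proof}

So the Brownian transport map $W\mapsto X_1$ of \cite{MS24} exists for all these targets. Similarly, Theorem \ref{thm:innov} with $\zeta_t=t\xi$ shows that the stochastic localization of any distribution on $\ell^2$ is a function of its driving noise.

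\section{Pathwise error of the denoising diffusion probabilistic model}\label{sec:ddpm}

From now on $d<\infty$. Take a grid $0<t_0<\dots<t_N=T\le1$, put $h_i=t_{i+1}-t_i$, and let $\score(x,t)$ be a measurable estimate of $\nabla\log p_t(x)$. Given a Wiener process $W$, define
\[
\euler_{t_0}=W_{t_0},\qquad
\euler_{t_{i+1}}=\euler_{t_i}+h_i\Big(\frac{\euler_{t_i}}{t_i}+\score(\euler_{t_i},t_i)\Big)+W_{t_{i+1}}-W_{t_i}.
\]
By \cite[Section 3.1]{Ko26a}, the vectors $\euler_{t_i}/\sqrt{t_i}$ are the iterates of the standard DDPM sampler with $\alpha_i=t_i/t_{i+1}$. Let $X$ be the strong solution of \eqref{eq:follmer} driven by the \emph{same} $W$, and set
\begin{align*}
D&:=\tv\big(\operatorname{Law}(X_{t_0},\dots,X_{t_N}),\ \operatorname{Law}(\euler_{t_0},\dots,\euler_{t_N})\big),\\
\eps_{\mathrm{score}}^2&:=\sum_{i=0}^{N-1}h_i\E\big[|\nabla\log p_{t_i}(X_{t_i})-\score(X_{t_i},t_i)|^2\big].
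\end{align*}
For dimension-free statements we use one further condition.

\begin{enumerate}[label={\normalfont[A\arabic*]},start=3]
\item\label{a:J} $\slep_T\mu$ has an a.e.\ positive density $f$ with respect to $\gamma_d$, with $\sqrt f\in W^{1,2}(\gamma_d)$ and $I(\slep_T\mu\mid\gamma_d)\le TJ$ for a constant $J$.
\end{enumerate}

\begin{theorem}\label{thm:ddpm}
Let $\mu$ be arbitrary and $\eta\in(0,1)$. Suppose that $T<1$ or that \ref{a:J} holds. There is a constant $C=C(\mu,T,\eta)$ such that, for every grid ending at $T$ and every $\score$,
\[
1\wedge\max_{0\le i\le N}|\euler_{t_i}-X_{t_i}|\le CD
\]
with probability at least $1-\eta$. Under \ref{a:J}, $C$ can be chosen to depend only on $J$ and $\eta$.
\end{theorem}

The quantity $D$ is controlled by the usual Girsanov analysis. The next bounds adapt the calculations behind \cite[Theorems 3.1 and 3.2]{Ko26a}.

\begin{proposition}\label{prop:D}
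\begin{enumerate}[label={\normalfont(\roman*)}]
\item Let $\mu$ be arbitrary, $T=1-\delta<1$, and $h_i\le\kappa t_i(1-t_{i+1})$ for all $i$. Then
\[
D\le\tv(\slep_{t_0}\mu,\gamma_d)+\sqrt{\kappa d\Big(2+\log\frac1{t_0\delta}\Big)}+\eps_{\mathrm{score}}.
\]
\item Under \ref{a:J}, $D\le\sqrt{J\bar h}+\eps_{\mathrm{score}}$, where $\bar h=\max\{t_0,h_0,\dots,h_{N-1}\}$.
\end{enumerate}
\end{proposition}

Both results are proved in Appendix \ref{app:ddpm}. For every $\mu$ we have $\tv(\slep_{t_0}\mu,\gamma_d)\le\E[1\wedge\sqrt{t_0}|X_1|]\to0$ as $t_0\downarrow0$. Hence the hypothesis of the following corollary can be met for every target.

\begin{corollary}[Same-seed convergence]\label{cor:seed}
Let $\mu$ be arbitrary. Along any sequence of grids and score estimates with $t_N<1$, $t_N\to1$ and $D\to0$, we have $\euler_{t_N}\to X_1$ in probability.
\end{corollary}

\begin{proof}
Let $\hat X$ be the interpolation of the sampler defined in Appendix \ref{app:ddpm}. Its law on $[0,t_N]$ is at total variation distance $D$ from that of $X$. For fixed $S<1$, Theorem \ref{thm:main} on $[0,S]$ gives $\hat X_S\to X_S$ in probability. Also, for $x>0$,
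\[
\PP(|\hat X_{t_N}-\hat X_S|>x)\le\PP(|X_{t_N}-X_S|>x)+D.
\]
Pass to the limit along the sequence and then let $S\uparrow1$, using the continuity of $X$.
\end{proof}

The limit depends only on $\mu$ and $W$. Two samplers with different schedules and different score estimates therefore give asymptotically the same sample, provided $D\to0$ for both.

\begin{rmk}[Comparison to Koike \cite{Ko26a,Ko26b}]
The relative entropy bounds of \cite{Ko26a} and the Wasserstein bounds of \cite{Ko26b} are stated for the law of the output. Theorem \ref{thm:ddpm} concerns the output itself. It needs no Lipschitz condition on the score or its estimate, and no moment of $\mu$. The dimension-adaptive sampler of \cite[Section 3.2]{Ko26a} also interpolates to a realization of some $Q\ll P^W$, so Theorem \ref{thm:main} applies to it too. On the other hand, our bounds hold in probability rather than in mean, and the constants produced by the proof are very large.
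\end{rmk}

\appendix

\section{Additional proofs}

\subsection{Preliminary lemmas}\label{app:prelim}

By a \emph{shift} we mean a process $u=\int_0^\cdot\dot u_s\,ds$ with $\dot u$ progressively measurable and $\|u\|<\infty$ a.s.

\begin{lemma}\label{lem:girsanov}
For any shift $u$, any $R>0$ and $p>1$, and any Borel function $g\ge0$ on $\WW$,
\[
\E\big[g(W+u)1_{\{\|u\|\le R\}}\big]\le e^{R^2/(2(p-1))}\|g\|_{L^p(P^W)}.
\]
In particular, the law of $W+u$ is absolutely continuous with respect to $P^W$.
\end{lemma}

\begin{proof}
Stopping $u$ when $\|u\|_t$ reaches $R$ does not change it on $\{\|u\|\le R\}$, so we may assume $\|u\|\le R$. By Girsanov's theorem, $U=W+u$ is a Wiener process under an equivalent measure $\PP'$, and $d\PP/d\PP'=\exp(\int\dot u\cdot dU-\|u\|^2/2)$. The $L^q(\PP')$ norm of this density is at most $e^{(q-1)R^2/2}$. Apply H\"older's inequality with $q=p/(p-1)$.
\end{proof}

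Thus a functional defined $P^W$-a.s.\ can be evaluated at $W+u$, and its almost sure properties are retained. The same holds for stochastic integrals such as the one in \eqref{eq:loglik}, by approximation in probability with elementary integrands.

\begin{lemma}\label{lem:reflect}
Let $M$ be a real continuous local martingale with $M_0=0$, and let $\tau$ be any random time in $[0,T]$. For all $x,s>0$,
\[
\PP\Big(\langle M\rangle_\tau\ge s^2,\ \sup_{t\le\tau}M_t\le x\Big)\le x/s.
\]
\end{lemma}

\begin{proof}
On an extension of the space, $M_t=B_{\langle M\rangle_t}$ for a Brownian motion $B$. The event implies $\sup_{t\le s^2}B_t\le x$. By the reflection principle, this has probability $\PP(|B_1|\le x/s)\le x/s$.
\end{proof}

In Appendices \ref{app:prelim}--\ref{app:main} we abbreviate
\[
L=L^P,\qquad F=\log L,\qquad b=b^P,\qquad V_t=\int_0^t|b_s|^2ds.
\]

\begin{lemma}\label{lem:convex}
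Assume \ref{a:convex}. Then $P$ is equivalent to $P^W$. Moreover, suppose that $U-W$ and $u$ are shifts, and let $c\in[0,1]$ be a constant. Then almost surely, for all $t\in[0,T]$,
\begin{equation}\label{eq:convex}
F_t(U+cu)-F_t(U)\le c\Big(F_t(U+u)-F_t(U)+\frac K2\|u\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in(0,T]$. Let $\pi_nw$ be the vector of normalized increments of the first $n\wedge d$ coordinates of $w$ over the partition of $[0,t]$ into $2^n$ equal parts. Let $f_n$ be the corresponding density in \ref{a:convex}. The map $\pi_n$ is linear and $|\pi_nu|\le\|u\|$. So for every $w\in\WW$ and $u\in\HH$, the function $\ell_n=f_n\circ\pi_n$ satisfies
\begin{equation}\label{eq:finite}
\ell_n(w+cu)\le\ell_n(w)^{1-c}\,\ell_n(w+u)^c\,e^{Kc(1-c)\|u\|^2/2}.
\end{equation}
By martingale convergence, $\ell_n\to L_t$ $P^W$-a.s.

First take $t=T$ and a deterministic $u\in\HH$. The Cameron--Martin theorem and \eqref{eq:finite} give
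\[
L_T(w)^2\le e^{K\|u\|^2}L_T(w-u)L_T(w+u)\qquad P^W\text{-a.s.}
\]
Hence $\{L_T>0\}$ is invariant up to null sets under every translation by an element of $\HH$. By the zero--one law for Gaussian measures \cite[Section 2.5]{Bo98}, it has full measure. So $P$ is equivalent to $P^W$, and $F$ is a.s.\ finite and continuous.

By Lemma \ref{lem:girsanov}, the convergence $\ell_n\to L_t$ holds a.s.\ at each of the random paths $U$, $U+cu$ and $U+u$. Thus \eqref{eq:finite} gives \eqref{eq:convex} for fixed $t$. Continuity extends it to all $t$ simultaneously.
\end{proof}

\subsection{Increments of the log-likelihood}

The key estimate says that a small shift which has only just begun to grow cannot raise the log-likelihood by more than a small fraction of its norm.

\begin{lemma}\label{lem:key}
Assume \ref{a:convex} or \ref{a:fisher}. For every $\alpha\in(0,1)$ there are constants $\lambda\ge1$, $\theta>0$ and $\rho\in(0,1]$ with the following property. Let $Y$ be a realization of $P$, let $0<r\le\rho$, and let $\Delta$ be a shift with $\|\Delta\|\le r$. Put $\sigma=T\wedge\inf\{t:\|\Delta\|_t\ge r/\lambda\}$. Then
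\[
\PP\Big(\sup_{t\le(\sigma+\theta)\wedge T}\{F_t(Y+\Delta)-F_t(Y)\}>\alpha r\Big)\le\alpha.
\]
\end{lemma}

The conclusion persists if $\lambda$ is increased or if $\theta$ or $\rho$ is decreased. In both proofs below, set $a=\alpha/5$ and choose $R$ with $P(V_T>R^2)\le a$. Recall that $\|Y-W\|^2=V_T(Y)$.

\begin{proof}[Proof under \ref{a:convex}]
Let $\rho=a/(1+K)$. Since $F$ is $P^W$-a.s.\ continuous, we can choose $A\ge1$ and $\theta>0$ such that the set
\[
G=\Big\{w:\sup_t|F_t(w)|\le A,\ \omega_\theta(F(w))\le a\rho\Big\}
\]
satisfies $e^{(R+1)^2/2}P^W(G^c)^{1/2}\le a$. Let $\lambda=A/(a\rho)$, and define two magnified shifts
\[
u=\frac\rho r\,\Delta,\qquad u'=\lambda u_{\cdot\wedge\sigma}.
\]
Both have norm at most $\rho\le1$. By Lemma \ref{lem:girsanov} with $p=2$, the three paths $Y$, $Y+u$ and $Y+u'$ all lie in $G$ with probability at least $1-4a$. We work on this event.

Let $t\le(\sigma+\theta)\wedge T$ and $s=t\wedge\sigma$. The shifts $u$ and $u'/\lambda$ agree up to time $s$. So \eqref{eq:convex} with $c=1/\lambda$ gives
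\[
F_s(Y+u)-F_s(Y)\le\frac{2A+K\rho^2/2}\lambda\le2a\rho+\frac{K\rho^2}2.
\]
Since $t-s\le\theta$, the definition of $G$ yields $F_t(Y+u)-F_t(Y)\le4a\rho+K\rho^2/2$. A second application of \eqref{eq:convex}, with $c=r/\rho$, gives
\[
F_t(Y+\Delta)-F_t(Y)\le\frac r\rho\,(4a\rho+K\rho^2)\le5ar=\alpha r.\qedhere
\]
\end{proof}

\begin{proof}[Proof under \ref{a:fisher}]
Take $\rho=1$. For $k\in\HH$ define the norm
\[
N(k)=\frac{\|k\|}\lambda+\sup_s\Big(\int_s^{(s+\theta)\wedge T}|\dot k_t|^2dt\Big)^{1/2}\le2\|k\|.
\]
Splitting the integral at $\sigma$ shows that
\begin{equation}\label{eq:dual}
|\langle k,\Delta_{\cdot\wedge t}\rangle_\HH|\le rN(k)\qquad\text{whenever }t\le(\sigma+\theta)\wedge T.
\end{equation}
Let $g=\sqrt{L_T}$ and $m=\|N(\nabla g)\|_{L^2(P^W)}$. By dominated convergence, $m\to0$ as $\lambda\to\infty$ and $\theta\to0$. For $\psi\in L^2(P^W)$, write $[\psi]_t$ for the continuous version of $\E_{P^W}[\psi^2\mid\mathcal B_t]^{1/2}$. Thus $[g]_t=\sqrt{L_t}$. Set $\Xi=\sup_t[N(\nabla g)]_t$. Doob's inequality gives $P^W(\Xi>x)\le m^2/x^2$, and hence $\|\Xi\|_{L^{3/2}(P^W)}\le3m$.

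We claim that for each fixed $t$, almost surely on $\{t\le\sigma+\theta\}$,
\begin{equation}\label{eq:segment}
\big|[g]_t(Y+\Delta)-[g]_t(Y)\big|\le r\int_0^1[N(\nabla g)]_t(Y+c\Delta)\,dc.
\end{equation}
Suppose first that $g$ is replaced by a smooth cylindrical function with bounded derivatives. The conditional expectation is then obtained by continuing the path after time $t$ with an independent Wiener process. Adding $c\Delta$ to the path adds $c\Delta_{\cdot\wedge t}$ to its continuation. So \eqref{eq:segment} holds pathwise, by the fundamental theorem of calculus, Minkowski's inequality and \eqref{eq:dual}.

In general, take such functions $g_n\to g$ in $\mathbb D^{1,2}$. Then $[g_n]_t\to[g]_t$ and $[N(\nabla g_n)]_t\to[N(\nabla g)]_t$ in $L^2(P^W)$. Lemma \ref{lem:girsanov} transfers these limits to $Y+c\Delta$, uniformly in $c$, on each event where $V_T(Y)$ is bounded by a constant. This proves the claim.

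By continuity, the left side of \eqref{eq:segment} is at most $r\int_0^1\Xi(Y+c\Delta)\,dc$ simultaneously for all $t\le(\sigma+\theta)\wedge T$. Since $1/L$ is a $P$-martingale, the event
\[
\Omega_1=\{V_T(Y)\le R^2,\ \inf_tL_t(Y)\ge a\}
\]
has probability at least $1-2a$. On $\Omega_1$, the inequality $\log x\le2(\sqrt x-1)$ gives
\[
F_t(Y+\Delta)-F_t(Y)\le\frac{2r}{\sqrt a}\int_0^1\Xi(Y+c\Delta)\,dc.
\]
By Markov's inequality and Lemma \ref{lem:girsanov} with $p=3/2$, the probability in the lemma is at most
\begin{equation}\label{eq:sobconst}
2a+\frac{6e^{(R+1)^2}m}{\alpha\sqrt a}.
\end{equation}
This is at most $\alpha$ once $\lambda$ is large and $\theta$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\alpha=\eta/23$ and choose $R\ge1$ with $P(V_T>R^2)\le\alpha$. Take $\lambda,\theta,\rho$ from Lemma \ref{lem:key}, adjusted so that
\[
\lambda\ge R/\alpha,\qquad\rho\le\alpha,\qquad P(\omega_\theta(V)>\alpha^2)\le\alpha.
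\]
Put $n=\lceil2T/\theta\rceil$ and $C=\lambda^n/(\alpha^2\rho)$. If $C\tv(P,Q)\ge1$ there is nothing to prove. Otherwise, fix any $\eps$ with
\[
\tv(P,Q)/\alpha^2<\eps\le\rho\lambda^{-n}.
\]
Since $Q\ll P^W$ and $P^W$ is equivalent to $P$, the following are shifts:
\[
\Delta=Y'-Y,\qquad e=\int_0^\cdot\{b^Q_s(Y')-b_s(Y')\}\,ds.
\]

\medskip\noindent\textbf{Step 1: the drift error is small.}
The process $Z=L^Q/L$ is a continuous $P$-martingale with $Z_0=1$. Let $x=\alpha\eps\le1$ and $A=\{\sup_tZ_t\ge\exp(x)\}$. Optional stopping gives $Q(A)=\exp(x)P(A)$. Hence
\[
Q(A)=\frac{Q(A)-P(A)}{1-\exp(-x)}\le\frac{2\tv(P,Q)}x\le2\alpha.
\]
By \eqref{eq:loglik}, $\log Z_t(Y')=\int_0^t\dot e_s\cdot dW_s+\|e\|_t^2/2$. So the local martingale $\int\dot e\cdot dW$ stays below $x$ on $\{Y'\notin A\}$. Lemma \ref{lem:reflect} gives
\[
\PP(\|e\|>\eps)\le2\alpha+x/\eps=3\alpha.
\]
Therefore the event
\[
\Omega_0=\{V_T(Y)\le R^2,\ \omega_\theta(V(Y))\le\alpha^2,\ \|e\|\le\eps\}
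\]
has probability at least $1-5\alpha$.

\medskip\noindent\textbf{Step 2: a scale is rarely crossed quickly.}
Define
\[
M_t=\int_0^t\{b_s(Y')-b_s(Y)\}\cdot dW_s,\qquad\text{so that}\quad\langle M\rangle_t=\|\Delta-e\|_t^2.
\]
Evaluate \eqref{eq:loglik} for $P$ along $Y'$ and along $Y$, and subtract. Using $dY'=(b(Y')+\dot e)\,dt+dW$ and $b(Y')=b(Y)+\dot\Delta-\dot e$, we obtain
\begin{equation}\label{eq:identity}
F_t(Y')-F_t(Y)=M_t+\int_0^tb_s(Y)\cdot\dot\Delta_s\,ds+\frac12\|\Delta\|_t^2-\frac12\|e\|_t^2.
\end{equation}
For $0\le j\le n$ let $r_j=\eps\lambda^j\le\rho$ and $\sigma_j=\inf\{t:\|\Delta\|_t\ge r_j\}$, with $\inf\emptyset=\infty$. For $1\le j\le n$ put
\[
E_j=\Omega_0\cap\{\sigma_j\le T,\ \sigma_j-\sigma_{j-1}\le\theta\}.
\]
Apply Lemma \ref{lem:key} to the shift $\Delta_{\cdot\wedge\sigma_j}$ with $r=r_j$. The path $Y+\Delta_{\cdot\wedge\sigma_j}$ agrees with $Y'$ up to time $\sigma_j$. Thus, on $E_j$ and outside an event of probability at most $\alpha$,
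\[
F_t(Y')-F_t(Y)\le\alpha r_j\qquad\text{for all }t\le\sigma_j.
\]
Next, split the integral in \eqref{eq:identity} at $\sigma_{j-1}$. On $E_j$ and for $t\le\sigma_j$, the Cauchy--Schwarz inequality gives
\[
\Big|\int_0^tb_s(Y)\cdot\dot\Delta_s\,ds\Big|\le Rr_{j-1}+\alpha r_j\le2\alpha r_j.
\]
Also $\|e\|^2/2\le\eps^2\le\alpha r_j$. Hence on $E_j$, outside the exceptional event, \eqref{eq:identity} yields
\[
\sup_{t\le\sigma_j}M_t\le4\alpha r_j,\qquad\text{whereas}\qquad\langle M\rangle_{\sigma_j}^{1/2}\ge r_j-\eps\ge r_j/2.
\]
By Lemma \ref{lem:reflect}, $\PP(E_j)\le\alpha+8\alpha=9\alpha$.

\medskip\noindent\textbf{Step 3: counting scales.}
On $\Omega_0\cap\{\sigma_n\le T\}$, the $n$ gaps $\sigma_j-\sigma_{j-1}$ sum to at most $T$. At most $T/\theta\le n/2$ of them exceed $\theta$, so at least $n/2$ of the events $E_j$ occur. Therefore
\[
\PP(\|\Delta\|\ge\lambda^n\eps)\le\PP(\Omega_0^c)+\frac2n\sum_{j=1}^n\PP(E_j)\le23\alpha=\eta.
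\]
Letting $\eps\downarrow\tv(P,Q)/\alpha^2$ completes the proof, because $\lambda^n/\alpha^2\le C$.\qed

\subsection{Proof of Theorem \ref{thm:follmer}}\label{app:follmer}

Fix $T<1$ and let $P$ be the law of the F\"ollmer process on $[0,T]$. In each coordinate, the normalized increments of $\beta$ have covariance $I-qq^\top$, where $q_i=\sqrt{s_i-s_{i-1}}$ and $|q|^2\le T$. By \eqref{eq:mixture}, the convexity in \ref{a:convex} holds with $K=T/(1-T)$.

In case (ii), the law of $X$ on $[0,1]$ has density $(d\mu/d\gamma_\infty)(w_1)$, so \ref{a:convex} holds. Corollary \ref{cor:strong} gives equality of the filtrations up to every $T<1$. Continuity of the paths extends it to time $1$.

For case (i), let $\phi_t$ be the density of $N(0,tI_d)$ and put
\[
\varphi(t,x)=\frac{p_t(x)}{\phi_t(x)}=\int\frac{\phi_{1-t}(y-x)}{\phi_1(y)}\,\mu(dy),\qquad0<t<1.
\]
This function is positive and smooth, and $v=\nabla\log\varphi$. The Chapman--Kolmogorov equation gives $\E[\varphi(t,x+W_{t-s})]=\varphi(s,x)$ for $0<s<t<1$. Given $X_T$, the path $(X_t)_{t\le T}$ is a Brownian bridge. Thus $P\ll P^W$ with $L^P_t=\varphi(t,w_t)$ for $t>0$, and It\^o's formula identifies $b^P_t=v(t,w_t)$. In particular \ref{a:convex} holds, and
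\begin{equation}\label{eq:energy}
\int_0^T|v(t,w_t)|^2dt<\infty\qquad P^W\text{-a.s.}
\end{equation}
By Corollary \ref{cor:strong} and continuity at time $1$, the weak solution of \cite[Theorem 2.1]{Ko26a} is strong and $\mathbf F^X=\mathbf F^W$.

It remains to prove uniqueness in the stated class. Let $X'$ be a continuous adapted process with $X'_0=0$ that solves the equation on compact subintervals of $(0,1)$, and let $0<s<T$. On $[s,T]$ the drift is locally Lipschitz, so the equation has uniqueness in law. By Girsanov's theorem, the conditional law of $(X'_t)_{s\le t\le T}$ given $X'_s=x$ therefore has density $\varphi(T,w_T)/\varphi(s,x)$ with respect to Brownian motion started from $x$ at time $s$. It follows that $X'_T$ has a Lebesgue density, and that
\[
X'_t-X'_s-\frac{t-s}{T-s}(X'_T-X'_s),\qquad s\le t\le T,
\]
is a Brownian bridge independent of $X'_T$. Letting $s\downarrow0$ shows that $(X'_t-tX'_T/T)_{t\le T}$ is a Brownian bridge independent of $X'_T$. Hence the law of $X'$ on $[0,T]$ is absolutely continuous with respect to $P^W$. By \eqref{eq:energy}, $X'$ belongs to the uniqueness class of Corollary \ref{cor:strong}. Since $T<1$ was arbitrary, the proof is complete.\qed

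\subsection{Proofs of Theorem \ref{thm:ddpm} and Proposition \ref{prop:D}}\label{app:ddpm}

We use the following facts from \cite[Section 2 and the proof of Theorem 3.2]{Ko26a}. If $\E[|X_1|^2]<\infty$, then $v_t:=v(t,X_t)$ is a square integrable martingale on $(0,1)$, and
\begin{equation}\label{eq:v2}
\E[|v_t|^2]=\frac{I(\slep_t\mu\mid\gamma_d)}t=G(t)+\E[|X_1|^2]-d,
\end{equation}
where
\[
G(t):=\frac d{1-t}-\frac{\E[\tr\Cov[X_1\mid X_t]]}{(1-t)^2}.
\]
Under \ref{a:J}, the second moment of $\mu$ is finite and $\E[|v_t|^2]\le J$ for all $t<T$.

Let $P$ be the law of $X$ on $[0,T]$. Define $\hat b_t(w)=0$ for $t<t_0$, and $\hat b_t(w)=w_{t_i}/t_i+\score(w_{t_i},t_i)$ for $t_i\le t<t_{i+1}$. The solution $\hat X$ of $d\hat X=\hat b(\hat X)\,dt+dW$ with $\hat X_0=0$ agrees with $\euler$ on the grid. It is a realization of the measure $Q$ with density
\[
L^Q_T=\exp\sum_{i=0}^{N-1}\Big(\hat b_{t_i}\cdot(w_{t_{i+1}}-w_{t_i})-\frac{h_i}2|\hat b_{t_i}|^2\Big).
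\]
Both $L^P_T$ and $L^Q_T$ are functions of $(w_{t_0},\dots,w_{t_N})$. Hence $\tv(P,Q)=D$.

\begin{proof}[Proof of Theorem \ref{thm:ddpm}]
If $T<1$, then $P$ satisfies \ref{a:convex} by Appendix \ref{app:follmer}. Under \ref{a:J} we have $L^P_T=f(w_T/\sqrt T)$, so $P$ satisfies \ref{a:fisher}. In either case Theorem \ref{thm:main} gives the bound.

We now track the constant under \ref{a:J}. Markov's and Doob's inequalities give
\[
P(V_T>R^2)\le J/R^2,\qquad P(\omega_\theta(V)>\alpha^2)\le\theta J/\alpha^2.
\]
The function $g=(L^P_T)^{1/2}$ depends only on $w_T$. So the time derivative of $\nabla g$ is a constant vector, whose squared norm has $P^W$-mean at most $J/4$. Thus in \eqref{eq:sobconst} we have $m\le\frac12\sqrt J(\lambda^{-1}+\sqrt\theta)$. Since $T\le1$, all the parameters in Appendix \ref{app:main} can be bounded in terms of $J$ and $\eta$ alone.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:D}]
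We may assume $\eps_{\mathrm{score}}<\infty$. Put
\[
\mathcal E=\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}\E[|v_t-v_{t_i}|^2]\,dt.
\]
When the second moment is finite, the martingale property gives $\E[|v_t-v_{t_i}|^2]=G(t)-G(t_i)$.

(ii) By \eqref{eq:loglik} and telescoping,
\[
H(P\mid Q)=\frac12\int_0^T\E[|v_t-\hat b_t(X)|^2]\,dt\le t_0\E[|v_{t_0}|^2]+\mathcal E+\eps_{\mathrm{score}}^2\le J\bar h+\eps_{\mathrm{score}}^2.
\]
Pinsker's inequality gives the claim.

(i) Suppose first that $\E[|X_1|^2]<\infty$. Estimating $X_1$ by $X_t/t$ gives $\E[\tr\Cov[X_1\mid X_t]]\le d(1-t)/t$. So the nondecreasing function $G$ satisfies $-d/t\le G(t)\le d/(1-t)$. On $[t_i,t_{i+1}]$ we have $h_i\le\kappa t(1-t)$. Integration by parts therefore yields
\begin{equation}\label{eq:disc}
\begin{split}
\mathcal E\le\kappa\int_{t_0}^Tt(1-t)\,dG(t)
&=\kappa\big[t(1-t)G(t)\big]_{t_0}^T+\kappa\int_{t_0}^T(2t-1)G(t)\,dt\\
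&\le\kappa d\Big(2+\log\frac1{t_0\delta}\Big).
\end{split}
\end{equation}
For general $\mu$, the process $X$ conditioned on $\{|X_1|\le k\}$ is the F\"ollmer process of the correspondingly conditioned measure. Its drift converges pointwise to $v$ as $k\to\infty$, by dominated convergence. Fatou's lemma shows that the final bound in \eqref{eq:disc} holds for every $\mu$.

Let $\tilde Q$ have density $\varphi(t_0,w_{t_0})L^Q_T$. Its drift is $v$ before $t_0$ and $\hat b$ afterwards. Since $\E_{P^W}[L^Q_T\mid\mathcal B_{t_0}]=1$, we have $\tv(\tilde Q,Q)=\tv(\slep_{t_0}\mu,\gamma_d)$. By \eqref{eq:loglik}, $H(P\mid\tilde Q)\le\mathcal E+\eps_{\mathrm{score}}^2$. Pinsker's inequality and the triangle inequality finish the proof.
\end{proof}

\end{document}
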